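# A Square-Root Law for Graph Analysis over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the memory needed to approximate the spectrum, or all cuts, of the graph formed by the last $W$ updates of a stream. Suppose the updates fall on the edges of a network with degrees $d_v$, the relative error $\rho$ is below a small constant, and the window is long enough. For every such network, the answer is $\sum_v\min\{\sqrt{d_v}/\rho,\,1/\rho^2\}$. For unrestricted streams on $n$ vertices and $\rho\le n^{-1/2}$, this is $n^{3/2}/\rho$. In that range we attain it with differential privacy under continual release, with additive error $\widetilde O(\sqrt n/\epsilon)$. For purely additive error $\sqrt n\le\alpha\le n^{10}$, binary weights and long windows, we obtain the tight bound of $\Theta(W\sqrt n/\alpha)$ bits.

## 1 Introduction

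Communication, transaction and contact networks are observed as streams of interactions in which the same pair of vertices appears many times. Their cuts and clusters can be read from the Laplacian. Often only recent interactions matter, and each one is sensitive. Arora et al. (2021) therefore studied differentially private spectral approximation of the last $W$ updates of a graph stream.

Their data structure uses $O(n^3\rho^{-1}\log W)$ space for relative error $\rho$. They suggested that the factor $\rho^{-1}\log W$ is necessary, and asked whether the dependence on $n$ should be cubic or quadratic.

There is a polynomial gap here even without privacy. One approximate counter per pair of vertices takes $\widetilde O(n^2/\rho)$ space (Datar et al., 2002), and sampling takes $\widetilde O(n/\rho^2)$ (Crouch et al., 2013, for cuts; Braverman et al., 2020; Cohen-Addad et al., 2025). Lower bounds for static graphs (Andoni et al., 2016; Carlson et al., 2019) stop near $n^2$, where a static graph can be stored outright. A window is harder, because the algorithm must also remember when each part of the weight expires. At $\rho=1/n$, these results leave the whole range from $n^2$ to $n^3$.

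Our main contribution is to close this gap for long windows, for every underlying network. At high accuracy, a vertex with $d$ possible neighbors costs about $\sqrt d/\rho$. The exponent of $n$ that goes with $1/\rho$ is therefore $3/2$, and the answer at $\rho=1/n$ is $n^{5/2}$. For $\rho\le n^{-1/2}$, privacy does not change the exponent.

**Notation.** For $e=\{u,v\}$, let $b_e$ be the difference of the $u$-th and $v$-th standard basis vectors. Edge weights $x$ have Laplacian $L(x)=\sum_e x_eb_eb_e^\top$. We write $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$, and $\|\cdot\|$ for the spectral norm. We set $\ell=\log_2(nW)$. A tilde hides powers of $\ell$ and $\log(1/\delta)$. The letters $c,C,K$ denote absolute constants. High probability means $1-(nW)^{-k}$ for any desired constant $k$.

## 2 Problem setup and main results

Update $t$ adds weight $w_t\in[0,1]$ to an edge $e_t$. The stream does not depend on the algorithm's coins. All its edges belong to a *host graph* $\Gamma$, which has $n$ vertices, $m$ edges and degrees $1\le d_v\le\Delta$. The case $\Gamma=K_n$ is the model of Arora et al. (2021).

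Let $w_e[s,T]$ be the weight that $e$ receives at times $s,\dots,T$, and let $L[s,T]$ be the corresponding Laplacian. At time $T$ the target is $L_W=L[T-W+1,T]$.

**Definition 1.** A graph with nonnegative weights and Laplacian $\widetilde L$ is a *$(\rho,\alpha)$-spectral approximation* if
$$\pm(\widetilde L-L_W)\preceq\rho L_W+\alpha I .$$
A *$(\rho,\alpha)$-cut approximation* is any function that gives all cut values $\Phi_S$ of the window to within $\rho\Phi_S+\alpha|S|$.

The first notion implies the second. An additive term $\tau L_{K_n}$ corresponds to $\alpha=\tau n$, so the guarantee of Arora et al. (2021) has $\alpha=\widetilde O(\sqrt n/\epsilon)$.

**Definition 2.** Two streams on $\Gamma$ are neighbors if they differ in one update. An algorithm is *$(\epsilon,\delta)$-pan-private* if, for each fixed time, its memory at that time and its entire sequence of outputs are jointly $(\epsilon,\delta)$-differentially private.

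Space means the memory kept from one update to the next. Lower bounds are in bits. A word holds one weight, index, probability or noise value.

### 2.1 Main Results

Define
$$B=\sum_v\min\{\sqrt{d_v},1/\rho\},\qquad B^+=\sum_v\min\{\sqrt{d_v},1/\rho\}\log(2+\rho^2d_v).$$

**Theorem 1.** *Let $\Gamma$ be any host graph, $0<\rho\le c$, $\alpha\ge0$, and $W\ge C(B^++\alpha n)\min\{\sqrt\Delta,1/\rho\}$. Suppose a randomized algorithm outputs a $(\rho,\alpha)$-cut approximation with probability at least $2/3$ at each fixed time, on every stream on $\Gamma$ with weights in $\{0,1\}$. Then it uses*
$$\Omega\left(\frac{B^+}{\rho}\log\Big(1+\frac{\rho W}{B^++\alpha n}\Big)\right)\ \text{bits}.$$

For $\Gamma=K_n$, $\rho\le\min\{c,n^{-1/2}\}$ and $W\ge C((n^{3/2}+\alpha n)/\rho)^2$, the bound is $\Omega(n^{3/2}\rho^{-1}\log W)$.

For small constant $\rho$, $\alpha=0$ and $W=n^2$, it is $\Omega(n\log^2n)$. Insertion-only streams of that length need only $n\log n\cdot\operatorname{poly}(\log\log n)$ bits (Cohen-Addad et al., 2025), so windows are strictly harder even at constant accuracy.

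**Theorem 2.** *Let $0<\rho\le1$, $\alpha>0$ and $\Lambda=\ln(2+n\rho W/\alpha)$. The polynomial-time algorithm* Sliding-Hold, *which is not given $\Gamma$, keeps*
$$O\left(\frac{\Lambda}{\rho}\Big(\ell n+\sum_v\min\{\sqrt{\ell d_v},\,\ell/\rho\}\Big)\right)$$
*words in expectation at each time. For each fixed time and each fixed suffix of the window, it returns a $(\rho,\alpha)$-spectral approximation of that suffix with high probability.*

Thus, for $\rho\le c$, $\alpha\ge(nW)^{-O(1)}$, weights of $O(\ell)$ bits and $W\ge C(n^{3/2}+\alpha n)/\rho$, **the space complexity on every host graph is $\widetilde\Theta(B/\rho)$**.

For binary weights this includes $\alpha=0$. The output uses only edges present in the window, and the nonzero eigenvalues of $L_W$ are at least $n^{-2}$. Taking $\alpha=\rho/n^2$ therefore gives a $(2\rho,0)$-approximation.

**Theorem 3.** *Let $\Gamma$ be public, $0<\rho\le\Delta^{-1/2}$, $0<\epsilon<1$ and $0<\delta<1/2$. There is an $(\epsilon,\delta)$-pan-private algorithm that releases a graph after every update and keeps $O(\ell^5B/\rho)$ words in expectation. At each fixed time, its output is with high probability a $(\rho,\alpha)$-spectral approximation with*
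$$\alpha=O\big(\ell^2\sqrt{\Delta\log(1/\delta)}/\epsilon\big).$$

The algorithm solves $O(\ell)$ semidefinite programs per update. On $K_n$ its additive error is within a polylogarithmic factor of that of Arora et al. (2021). For $\rho>n^{-1/2}$ it can be run at accuracy $n^{-1/2}$ in $\widetilde O(n^2)$ words, which we do not claim is optimal. Recent work on private spectra and cuts (Fan et al., 2026; Liu and Meng, 2026) addresses the different question of error on static graphs.

| | Space | Private |
|---|---|---|
| Arora et al. (2021) | $n^3/\rho$ | yes |
| Datar et al. (2002), per edge | $n^2/\rho$ | no |
| Braverman et al. (2020) | $n/\rho^2$ | no |
| Theorem 3 | $n^{3/2}/\rho$ | yes |
| Lower bound, Theorem 1 | $n^{3/2}/\rho$ | either |

Table 1: Bounds for $\Gamma=K_n$, $\rho\le n^{-1/2}$ and long windows, omitting polylogarithmic factors.

For purely additive error, Theorem 1 is tight up to a constant.

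**Theorem 4.** *Let $\Gamma=K_n$, $\sqrt n\le\alpha\le n^{10}$ and $W\ge C\alpha^2n\log^2n$, and let the weights be in $\{0,1\}$. The space complexity of $(0,\alpha)$-spectral or cut approximation, with success probability $2/3$ at each fixed time, is $\Theta(W\sqrt n/\alpha)$ bits.*

## 3 Proof of Theorem 1

A vertex that adds random binary weights to $h^2$ edges changes its row of the adjacency matrix by about $h$ in Euclidean norm. It can do this about $1/(\rho h)$ times before the permitted error hides one such change. Sliding the window reveals the changes one at a time, for a total of $h/\rho$ bits. We repeat the construction at geometric scales, as Datar et al. (2002) do for a single counter.

### 3.1 Cuts determine rows

The following is a form of Littlewood's mixed-norm inequality. It plays the role of the rigidity lemma of Carlson et al. (2019).

**Lemma 1.** *Let two weightings of a bipartite graph with sides $A,\bar A$ have all cut values within $2\tau$ of each other. Let $E_v$ be their difference on the edges at $v$. Then $\sum_{v\in A}\|E_v\|_2\le6\tau$.*

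*Proof.* Take signs $x$ on $A$ and $y$ on $\bar A$. Subtracting the values under $E$ of the cuts $(-x,y)$ and $(x,y)$ gives $\sum_vx_v\langle E_v,y\rangle\le4\tau$. Hence $\sum_v|\langle E_v,y\rangle|\le4\tau$. Average over $y$ and use Khintchine's inequality, $\mathbb E|\langle E_v,y\rangle|\ge\|E_v\|_2/\sqrt2$. □

### 3.2 The hard stream

Take a maximum cut of $\Gamma$, and let $A$ be a side contributing at least half of $B^+$. Each $v\in A$ has $d'_v\ge\max\{1,d_v/2\}$ crossing edges.

Put $c=1/540$, and let $N_0$ be the largest power of two at most $c/\rho$. For $v\in A$, let $h_v$ be the largest power of two at most $\min\{\sqrt{d'_v},N_0\}$. Set
$$q_v=\lfloor d'_v/h_v^2\rfloor,\qquad a_v=\lfloor\log_2(q_v+1)\rfloor,\qquad D=\sum_{v\in A}h_va_v .$$
Then $h_v=\Theta(\min\{\sqrt{d_v},1/\rho\})$ and $a_v=\Theta(\log(2+\rho^2d_v))$, so $D=\Theta(B^+)$. From the crossing edges at $v$, form $h_v^2$ disjoint *slots* of $q_v$ edges each.

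Let $g=1+\lfloor\alpha n/(cD)\rfloor$ and $Q=W/(gD)$. Then $Q=\Theta(W/(B^++\alpha n))$, and the hypothesis on $W$ gives $Q\ge\max_vh_v$. Let $N$ be the largest power of two at most $\min\{N_0,Q\}$, so that every $h_v$ divides $N$. Put $P=\lfloor\log_2(1+Q/N)\rfloor\ge1$.

The stream has phases $p=0,\dots,P-1$, each with rounds $i=1,\dots,N$. Write $g_p=2^pg$. Vertex $v$ *fires* in rounds $1,h_v+1,2h_v+1,\dots$ of each phase. When it fires, each of its slots draws an independent uniform symbol $z\in\{0,\dots,q_v\}$ and produces $g_pa_v$ updates. These have weight zero if $z=0$. Otherwise each adds weight one to the $z$-th edge of the slot.

Phase $p$ has exactly $g_pND$ updates, so the total length is $(2^P-1)gND\le W$. Feed the rounds in decreasing lexicographic order of $(p,i)$, and let $\mathsf M$ be the resulting memory state.

### 3.3 Decoding

Fix a phase $p$. The decoder is given $\mathsf M$ and the symbols of all phases below $p$.

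For a round $i$, it appends weight-zero updates to a copy of $\mathsf M$ until exactly the rounds up to $(p,i)$ remain in the window. Their weight is at most $2g_pND$. With probability at least $2/3$, all reported cuts therefore have error at most
$$2\rho g_pND+\alpha n\le3cg_pD=:\tau .$$
The decoder picks any weighting of the crossing edges whose cuts are within $\tau$ of the reported values. It subtracts the known phases and rounds each weight at $v\in A$ to the nearest multiple of $g_pa_v$.

Let $Z_{v,i}$ count the slots of $v$ that contain a wrongly decoded edge. When the algorithm succeeds, Lemma 1 applies, and
$$Z_{v,i}\le\min\Big\{h_v^2,\frac{4\|E_v\|_2^2}{g_p^2a_v^2}\Big\}\le\frac{2h_v\|E_v\|_2}{g_pa_v}.$$
So $\sum_va_vZ_{v,i}/h_v\le12\tau/g_p=D/15$. When it fails, this sum is still at most $D$. Thus
$$\mathbb E\sum_v a_vZ_{v,i}/h_v\le 2D/5. \tag{1}$$

For a slot $\sigma$ of $v$ and $1\le j\le N/h_v$, let $Y_{\sigma,j}$ be the sum modulo $q_v+1$ of the slot's first $j$ symbols in phase $p$. These variables are independent and uniform. Give $Y_{\sigma,j}$ mass $a_v$, so that the total mass is $ND$.

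Decoding $\sigma$ correctly in any round $(j-1)h_v<i\le jh_v$ determines $Y_{\sigma,j}$. Guess it from a uniformly random such round. Summing (1) over $i$ shows that the mass-weighted average error probability is at most $0.4$. By Markov's inequality, variables of total mass at least $ND/9$ have error probability at most $0.45$.

By Fano's inequality, for each of these variables,
$$I(Y_{\sigma,j};\mathsf M\mid\text{phases below }p)\ge\log_2(q_v+1)-0.45\log_2q_v-H_2(0.45)=\Omega(a_v),$$
where $H_2$ is binary entropy. By independence, phase $p$ has conditional mutual information $\Omega(ND)$ with $\mathsf M$. The chain rule gives $H(\mathsf M)=\Omega(PND)$.

It remains to check that $PN=\Omega(\rho^{-1}\log(1+\rho Q))$. If $Q\ge N_0$, this follows from $N=N_0=\Theta(1/\rho)$. Otherwise $N>Q/2\ge\ln(1+\rho Q)/(2\rho)$. This proves Theorem 1. □

## 4 Proof of Theorem 2

Sampling by effective resistance (Spielman and Srivastava, 2011) incurs variance from every update in the window. We attach to each sample an exact counter of all later weight on its edge. Only the updates up to the oldest surviving sample then contribute error, which permits a much lower sampling rate.

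This is the sample-and-hold device of Estan and Varghese (2002). Huang et al. (2012) used a closely related estimator to obtain a square-root saving in distributed counting. Our task is to choose rates that control spectral error and whose sum matches Theorem 1.

We use the following inequalities for symmetric $n\times n$ matrices (Tropp, 2011; Tropp, 2012, Theorem 6.2). The bound
$$\Pr\Big[\Big\|\sum X_i\Big\|\ge x\Big]\le2n\exp\Big(-\frac{x^2/2}{\nu+\eta x}\Big) \tag{2}$$
holds in either of two cases:

- (Freedman) The $X_i$ are martingale differences with $\|X_i\|\le\eta$ and $\sum\mathbb E[X_i^2\mid\text{past}]\preceq\nu I$.
- (Bernstein) The $X_i$ are independent and centered, $\mathbb E(\pm X_i)^k\preceq\frac{k!}2\eta^{k-2}V_i$ for all $k\ge2$, and $\sum V_i\preceq\nu I$.

Set $\lambda=\alpha/\rho$, $\mu=\lambda/n$ and $M[s,T]=L[s,T]+\lambda I$. Write $b_t=b_{e_t}$ and $r_t=b_t^\top M[t,T]^{-1}b_t$. Updates of weight zero only advance the clock.

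**Lemma 2.** *Let $F$ be a set of edges inside a vertex set $U$. Summing over the updates of the window that lie in $F$,*
$$\sum w_tr_t\le|U|\Lambda,\qquad\sum\frac{w_t}{w_{e_t}[t,T]+\mu}\le|F|\Lambda .$$

*Proof.* Deleting the updates outside $F$ only increases each $r_t$. As in Cohen et al. (2016),
$$w_tr_t\le-\ln(1-w_tr_t)=\ln\det M[t,T]-\ln\det M[t+1,T].$$
This telescopes to at most $|U|\ln(1+2W/\lambda)$. The scalar version of the argument bounds the second sum by $\ln(1+W/\mu)$ for each edge. □

### 4.1 Coarse resistances

We first need constant-factor estimates. The next lemma is the reverse online sampling of Braverman et al. (2020). We include a proof of the form we use.

**Lemma 3.** *With $O(\ell n\Lambda)$ expected words, one can provide at each time $T$ a matrix $\widehat M[s,T]$ for every $s$ in the window. With high probability, $\frac12M[s,T']\preceq\widehat M[s,T']\preceq\frac32M[s,T']$ for all intervals $[s,T']$ inside any fixed window.*

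*Proof.* Draw independent uniform $U_t\in[0,1]$. Starting from $q_t(t-1)=1$, define for $t=T,T-1,\dots$
$$q_t(T)=\min\{q_t(T-1),\,K\ell w_tb_t^\top\widehat M[t+1,T]^{-1}b_t\},$$
$$\widehat M[s,T]=\lambda I+\sum_{t=s}^T\frac{\mathbf 1[U_t\le q_t(T)]}{q_t(T)}w_tb_tb_t^\top .$$
An update is discarded once it expires or $U_t>q_t(T)$. By induction, $q_t(T)$ depends only on $U_{t+1},\dots,U_T$. So does the event $G_t$ that all intervals inside $[t+1,T]$ are approximated as claimed.

Fix $[s,T]$, and put $M=M[s,T]$ and $A_t=w_tM^{-1/2}b_tb_t^\top M^{-1/2}$. Then $\sum A_t\preceq I$. On $G_t$ we have $q_t(T)\ge\min\{1,\frac23K\ell\|A_t\|\}$. Hence the matrices
$$\mathbf 1[G_t]\Big(\frac{\mathbf 1[U_t\le q_t(T)]}{q_t(T)}-1\Big)A_t,\qquad t=T,\dots,s,$$
satisfy Freedman's conditions with $\eta=\nu=3/(2K\ell)$. The probability that $G_s$ holds but $[s,T]$ fails is at most $2ne^{-\Omega(K\ell)}$. A failing interval with the latest start is of this kind, so a union bound over $W^2$ intervals proves the approximation.

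For the space, let $x=w_tb_t^\top M[t+1,T]^{-1}b_t$, so that $w_tr_t=x/(1+x)$. On $G_t$ we have $q_t(T)\le\min\{1,2K\ell x\}\le4K\ell w_tr_t$. Apply Lemma 2. The failure event adds $O(1)$ to the expectation. □

### 4.2 The algorithm

Let $\hat r_t(T)=\frac32b_t^\top\widehat M[t,T]^{-1}b_t$, which lies in $[r_t,3r_t]$ when Lemma 3 succeeds. Define the rate
$$\phi(r,w)=\frac{K\ell r}{\rho}+\min\left\{\frac{K\ell r}{\rho^2},\ \frac1\rho\sqrt{\frac{K\ell r}{w+\mu}}\right\}.$$
It is increasing in $r$ and nonincreasing in $w$.

**Algorithm 1** Sliding-Hold

**Update at time $T$:**

1. Update the structure of Lemma 3, which uses its own coins.
2. Create a record for update $T$, with a fresh uniform $U'_T\in[0,1]$ and $p_T=1$.
3. In every record $t$, maintain the exact counter $w_{e_t}[t,T]$.
4. In every record $t$, set $p_t\leftarrow\min\{p_t,\ w_t\,\phi(\hat r_t(T),w_{e_t}[t,T])\}$.
5. Delete the records that have expired or have $U'_t>p_t$.

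**Query for the suffix $[s,T]$:** For each edge $e$, find its oldest record $t\ge s$ and output $\hat w_e=w_e[t,T]-w_t+w_t/p_t$. If there is none, output $\hat w_e=0$.

For the analysis, define $p_t$ by step 4 even after record $t$ is deleted. Condition on the coins of Lemma 3 and assume that it succeeds. The $p_t$ are then fixed, and the indicators $\xi_t$ that the records survive are independent with means $p_t$.

### 4.3 Holding implies spectral approximation

Fix $[s,T]$. Write $M=M[s,T]$, $w_e=w_e[s,T]$ and $u_e=M^{-1/2}b_e$. Put $R_e=\|u_e\|_2^2$ and $g_e=1/\phi(R_e,w_e)$. Every resistance estimate used for an update of $e$ in $[s,T]$ is at least $R_e$, and every counter is at most $w_e$. Therefore
$$p_t\ge\min\{1,w_t/g_e\}.$$

**Lemma 4.** *The error $X_e=\hat w_e-w_e$ has mean zero, and $\mathbb E|X_e|^k\le2\,k!\,g_e^{k-1}\min\{g_e,w_e\}$ for $k\ge2$.*

*Proof.* Drop the subscript $e$. Over the updates of this edge in $[s,T]$,
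$$X=\sum_t\mathbf 1[\text{no earlier one survives}]\;w_t(\xi_t/p_t-1),$$
so $\mathbb EX=0$.

Let $Y$ be the weight that precedes the oldest survivor, with $Y=w$ if there is none. The survivor contributes $w_t(1/p_t-1)\in[0,g]$. Hence $X^+\le g$ and $X^-\le Y\le w$.

The event $Y>y$ requires that the shortest initial segment of weight above $y$ has no survivor. Its probability is at most $e^{-y/g}$, so $\mathbb EY^k\le k!g^k$. Together with $Y^k\le wY^{k-1}$, this gives $\mathbb E(X^-)^k\le k!g^{k-1}\min\{g,w\}$ for $k\ge1$. Finally,
$$\mathbb E(X^+)^k\le g^{k-1}\mathbb EX^+=g^{k-1}\mathbb EX^-\le g^{k-1}\min\{g,w\}.\qquad\square$$

The two summands of $\phi$ give, respectively,
$$g_eR_e\le\frac{\rho}{K\ell},\qquad g_eR_e\min\{g_e,w_e\}\le\frac{\rho^2}{K\ell}(w_e+\mu).$$
So the independent matrices $X_eu_eu_e^\top$ satisfy Bernstein's moment condition with
$$\eta=\frac{\rho}{K\ell},\qquad V_e=\frac{4\rho^2}{K\ell}(w_e+\mu)u_eu_e^\top .$$
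Since $\mu L_{K_n}\preceq\lambda I$, we have $\sum_e(w_e+\mu)u_eu_e^\top\preceq I$. By (2), $\|\sum_eX_eu_eu_e^\top\|\le\rho$ except with probability $2ne^{-K\ell/10}$. Equivalently,
$$\pm(L(\hat w)-L[s,T])\preceq\rho M=\rho L[s,T]+\alpha I .$$

### 4.4 Counting records

The expected number of records is at most $3\sum_tw_t\phi(r_t,w_{e_t}[t,T])+O(1)$. By Lemma 2, the first summand of $\phi$ contributes $O(\ell n\Lambda/\rho)$.

For the second, let $i^*=\lceil\log_2(\ell/\rho^2)\rceil$ and $U_i=\{v:d_v\ge2^i\}$. Put the edge $\{u,v\}$ in class $F_i$ for the largest $i\le i^*$ with $u,v\in U_i$. For $i<i^*$, each edge of $F_i$ has an endpoint in $U_i$ of degree below $2^{i+1}$, so $|F_i|\le2^{i+1}|U_i|$. By Cauchy–Schwarz and Lemma 2,
$$\sum_{t:\,e_t\in F_i}w_t\sqrt{\frac{r_t}{w_{e_t}[t,T]+\mu}}\le\Lambda\sqrt{|U_i||F_i|}\le2^{(i+1)/2}|U_i|\Lambda .$$
For $F_{i^*}$ use the other branch of the minimum, which gives $O(\ell\rho^{-2}|U_{i^*}|\Lambda)$. The total is
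$$O\Big(\frac{\sqrt\ell\,\Lambda}\rho\sum_{i\le i^*}2^{i/2}|U_i|\Big)=O\Big(\frac\Lambda\rho\sum_v\min\{\sqrt{\ell d_v},\ell/\rho\}\Big).$$
This proves Theorem 2. □

Rounding all probabilities up to powers of two changes only constants. Words of $O(\ell)$ bits then suffice, provided the weights, $\rho$ and $\alpha$ have $O(\ell)$ bits.

## 5 Proof of Theorem 3

We cannot run Sliding-Hold on noisy counts, because they are signed. Clipping the noise creates a bias that accumulates over the window. We instead fit a nonnegative graph to each dyadic time interval. The fits are coordinated so that no edge receives much more synthetic weight than true weight.

### 5.1 Noisy dyadic counts

We use the binary tree mechanism with noisy accumulators (Dwork et al., 2010; Chan et al., 2011). Let $J=\lceil\log_2W\rceil$, and consider the dyadic time intervals of lengths $1,2,\dots,2^J$. Call those of length $2^J$ *blocks*.

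When an interval $S$ opens, initialize an accumulator in $\mathbb R^m$ with $\mathcal N(0,\sigma^2I)$ noise, where $\sigma=K\sqrt{\ell\log(1/\delta)}/\epsilon$. Add the updates of $S$ to it. When $S$ closes, add a second independent noise vector and call the result $y_S$. Everything else is computed from the $y_S$ and independent coins.

Suppose the memory is exposed at time $T_0$. Split each interval open at $T_0$ into its past and future parts, each with its own noise vector. The memory and all outputs are a post-processing of these noisy partial sums and the remaining $y_S$. One changed update moves one vector per level, by Euclidean distance at most $\sqrt2$. The sensitivity is thus $\sqrt{2(J+1)}$, and the Gaussian mechanism (Dwork and Roth, 2014) gives pan-privacy.

Within a block, the prefix ending at time $t$ is a union of at most $J+1$ closed intervals. Let $y(t)$ be the sum of their vectors, with $y=0$ at the start of the block. With high probability, the following hold throughout the block:

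- (a) Every coordinate of every $y(t)$ is within $\beta=K\sigma\ell$ of the true prefix weight.
- (b) Every dyadic $S$ has $\|L(y_S)-L[S]\|\le\gamma=K\sigma\sqrt{\Delta\ell}$.

Part (a) is a Gaussian tail bound. For (b), standard Gaussians $z_e$ satisfy $\Pr[\|\sum z_eA_e\|\ge x]\le2n\exp(-x^2/(2\|\sum A_e^2\|))$ (Tropp, 2012). Here $\|\sum_e(b_eb_e^\top)^2\|=2\|L_\Gamma\|\le4\Delta$.

### 5.2 A dominated synthetic stream

**Lemma 5.** *Fix a block and a level. Keeping $O(m)$ further words, one can compute a vector $0\le h_S\le|S|$ when each interval $S$ of that level closes. Under (a) and (b), $\|L(h_S)-L[S]\|\le2\gamma$. Moreover, for every edge $e$ and every union $H$ of consecutive such intervals,*
$$\sum_{S\subseteq H}h_S(e)\le O(\ell)\,(w_e[H]+\beta).$$

*Proof.* Define $\kappa_e(t)=\lfloor\max_{t'\le t}y_e(t')/\beta\rfloor$, and let $\kappa_e[H]\ge0$ be its increase over a time interval $H$. True prefix weights are nondecreasing, so (a) implies
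$$|\kappa_e[H]-w_e[H]/\beta|\le3. \tag{3}$$

Call $e$ *quiet* in $S$ if $\kappa_e[S]=0$. A *run* of $e$ is a maximal sequence of consecutive intervals in which it is quiet. By (3), the true weight of $e$ in a run is at most $3\beta$. The *load* of a run is the sum of the values $h_S(e)$ chosen for it so far.

When $S$ closes, let $z_e$ be the load of the current run of each quiet edge. Choose $h_S$ by solving
$$\begin{aligned}\text{minimize: }&\sum_{e\text{ quiet in }S}\exp\big(z_e/(12\beta)\big)\,h(e)\\ \text{subject to: }&0\le h(e)\le\min\{|S|,(\kappa_e[S]+3)\beta\}\quad\text{for all }e,\\&\|L(h)-L(y_S)\|\le\gamma .\end{aligned}$$
If the program is infeasible, take $h_S=0$. Under (a) and (b) the true weights are feasible, and the norm bound follows.

We bound the loads with an exponential potential, as in online load balancing (Aspnes et al., 1997). Let $\Psi$ be the sum of $\exp(\text{load}/(12\beta))$ over all runs of all edges in the block. Initially $\Psi\le2mW$. Quiet edges have $h_S(e)\le3\beta$. By optimality, step $S$ therefore increases $\Psi$ by at most
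$$\frac1{6\beta}\sum_{e\text{ quiet}}\exp\Big(\frac{z_e}{12\beta}\Big)h_S(e)\le\frac1{6\beta}\sum_{e\text{ quiet}}\exp\Big(\frac{z_e}{12\beta}\Big)w_e[S].$$
Bound each $z_e$ by the final load of its run, and sum over $S$. The total increase is at most $\Psi_{\rm final}/2$. Thus $\Psi_{\rm final}\le4mW$, and every load is at most $12\beta\ln(4mW)$.

Now let $k=\kappa_e[H]$. The intervals of $H$ in which $e$ is not quiet contribute at most $4k\beta$. The others belong to at most $k+1$ runs. Since $k\le w_e[H]/\beta+3$, the lemma follows. □

### 5.3 Assembling the window

For each block and level, run a copy of Sliding-Hold with window length $m2^J$, relative error $\rho'=\rho/(C\ell^2)$ and additive error $1/(2W)$. When $S$ closes, feed it the $m$ updates $(e,h_S(e)/(2W))$. Retain the copies for the current and previous blocks.

The window is a union of $O(\ell)$ closed dyadic intervals $S$. Each $L(h_S)$ is the difference of two suffixes of a synthetic stream, and both suffixes consist of intervals inside the window. By Lemma 5, both have Laplacian at most $O(\ell)(L_W+2\beta\Delta I)$ after undoing the scaling.

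Theorem 2 therefore estimates $L[S]$ with error at most $O(\rho'\ell)(L_W+2\beta\Delta I)+(2\gamma+2)I$. Summing over $S$ gives a matrix $\widehat L$ with
$$\pm(\widehat L-L_W)\preceq\tfrac\rho4L_W+\alpha_0I,\qquad\alpha_0=O(\ell\gamma+\rho\beta\Delta)=O(\sigma\ell^{3/2}\sqrt\Delta).$$
The last step uses $\rho\le\Delta^{-1/2}$.

Output any $x\ge0$ with $\pm(\widehat L-L(x))\preceq\frac\rho4L(x)+\alpha_0I$, or $x=0$ if there is none. The true weights are feasible. Combining the two pairs of inequalities shows that $x$ is a $(\rho,3\alpha_0)$-spectral approximation.

There are $O(\ell)$ copies of Sliding-Hold, each keeping $O(\ell^4\sum_v\sqrt{d_v}/\rho)$ expected words. The remaining state is $O(m\ell)$ words. Since $B=\sum_v\sqrt{d_v}$ and $m\le\sqrt\Delta B\le B/\rho$, Theorem 3 follows. □

**Remark 1.** On $K_n$, the additive error is optimal up to polylogarithmic factors when $\rho\le c'/\sqrt n$ for a small constant $c'$, $\delta\le\epsilon/6$ and $W\ge n^2/\epsilon$. This follows from a standard reconstruction argument (compare Eliáš et al., 2020).

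Give each edge of a balanced complete bipartite graph a random weight in $\{0,g\}$, where $g=\lfloor1/\epsilon\rfloor$. By group privacy, each weight is guessed wrongly with probability at least $1/7$. By Lemma 1, an algorithm that succeeds with probability $0.9$ yields an error rate of $0.1+O(\rho\sqrt n+\alpha/(g\sqrt n))$. Hence $\alpha=\Omega(\sqrt n/\epsilon)$.

## 6 Proof of Theorem 4

Letting $\rho\to0$ in Theorem 1 gives the lower bound. For the upper bound we cannot afford a timestamp per record. We measure time on each edge by the degrees of its endpoints, and use a multiscale code in the spirit of Birman and Solomjak (1967).

We need the following bound of Bandeira and van Handel (2016, Section 3). Let $X$ be a symmetric matrix whose entries above the diagonal are independent, centered and bounded by $\eta$, with zero diagonal. If the variances in every row sum to at most $\nu$, then
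$$\mathbb E\|X\|=O(\sqrt\nu+\eta\sqrt{\log n}). \tag{4}$$

Let $a=\lfloor\alpha/K\rfloor$. If $a=0$, then $n$ and $\alpha$ are bounded and we store the window. Otherwise put $g=a/\sqrt n$, and cut the stream into blocks of $W_0=\lceil an^{3/2}\log n\rceil$ updates.

**Lemma 6.** *A block has a randomized encoding in $O(W_0/g)$ bits that gives the Laplacian of each fixed prefix with expected spectral error $O(a)$.*

*Proof.* Let $\theta_v(t)$ be the degree of $v$ after $t$ updates of the block, divided by $a$ and rounded down. Store all times at which these clocks increase, using $O(W_0\log n/a)$ bits. This gives the diagonal of every prefix to within $a$. It remains to estimate the adjacency matrix.

For $e=\{u,v\}$, put $\theta_e=\theta_u+\theta_v$. A *level-$j$ cell* of $e$ consists of its weight-one updates with a given value of $\lfloor\theta_e(t)/2^j\rfloor$. We use levels $0\le j\le J=\lfloor\log_2\sqrt n\rfloor$. The binary expansion of $\theta_e(s)$ splits the updates of $e$ up to time $s$ into three parts:

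- an initial sequence of level-$J$ cells;
- at most one cell from each level $j<J$;
- a remainder on which $\theta_e(t)=\theta_e(s)$.

At most $a$ updates at $v$ share a value of $\theta_v$. So the remainders form a graph of maximum degree at most $a$, which we ignore. On a selected level-$j$ cell, $0<\theta_e(s)-\theta_e(t)<2^{j+1}$. These cells therefore form a graph of maximum degree at most $2^{j+1}a$.

*Top level.* Draw a uniform $u_e\in[0,1)$ for each edge. Round each cumulative count $x$ of its level-$J$ cells to $g\lfloor x/g+u_e\rfloor$. There are $O(n^2+nW_0/(a2^J))=O(W_0/g)$ such cells in all. The integer increments are nonnegative and sum to $O(W_0/g)$, so unary coding takes $O(W_0/g)$ bits. For fixed $s$, the errors are centered, independent across edges and bounded by $g$. By (4), their expected norm is $O(g\sqrt n)=O(a)$.

*Level $J-i$, for $1\le i\le J$.* Put $g_i=2^{i/2}g$. Round each cell count $x$, independently and without bias, to an adjacent multiple of $g_i$. The variance is at most $g_ix$.

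The result is a list of $k=O(2^iW_0/g)$ nonnegative integers whose sum $z$ has mean at most $W_0/g_i$. It takes $O(\log n)+\log_2\binom{k+z}{z}$ bits. The function $z\log_2(e(1+k/z))$ bounds the second term and is concave and increasing. So the expected length is $O(i2^{-i/2}W_0/g+\log n)$, which sums over $i$ to $O(W_0/g)$.

For the selected cells, the variances in each row sum to at most $g_i2^{J-i+1}a\le2^{1-i/2}a^2$. Also $g_J\le an^{-1/4}$. By (4), the total expected error from these levels is
$$\sum_{i=1}^JO\big(a2^{-i/4}+g_i\sqrt{\log n}\big)=O(a).$$

Finally, redraw the encoding until its length is at most twice the bound on its mean. This at most doubles the expected error. □

For each completed block that meets the window, keep this encoding and the exact edge totals. The totals take $O(n^2\log n)=O(W_0/g)$ bits. Keep the unfinished block verbatim, in $O(W_0\log n)$ bits. By the hypothesis on $W$, the total is $O(W/g)=O(W\sqrt n/\alpha)$.

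The only error in $L_W$ comes from the expired prefix of the oldest block. For $K$ large, Markov's inequality bounds it by $\alpha/2$ with probability at least $2/3$. Output the nonnegative graph whose Laplacian is nearest to the estimate in spectral norm. This at most doubles the error, and proves Theorem 4. □

## 7 Conclusion and big picture

Over long windows, the memory needed for spectral or cut approximation is determined, up to polylogarithmic factors, by the degree sequence of the host graph. Sampling is the right tool at vertices of degree above $\rho^{-2}$. At the others, sampling combined with counting attains the cost $\sqrt{d_v}/\rho$.

For unrestricted streams with $\rho\le n^{-1/2}$, the space bound of Arora et al. (2021) can thus be improved by a factor of $n^{3/2}$ and no more, up to polylogarithmic factors, while preserving privacy. We have not determined the exact logarithmic factors for $\rho>0$, and our private bound matches the lower bound only for $\rho\le\Delta^{-1/2}$.
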